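# GRADIENT HOMEOMORPHISMS WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** We study real functions $f$ on a Banach space $X$ whose *gradient* $\nabla f$ is a homeomorphism for the norm topologies. We ask what this implies about the *reflexivity* of $X$ and the *differentiability* of the Legendre transform $g$ of $f$. For convex $f$ the answer is Theorem 4 of Asplund and Rockafellar [2]: if $\nabla f$ is a homeomorphism of $X$ onto $X^*$, then $X$ is reflexive, $g$ is Fréchet differentiable and $\nabla g=(\nabla f)^{-1}$. (They begin with more general paired spaces and use convexity to reduce to Banach spaces. We work in Banach spaces throughout.)

Theorem 1 below reaches the same conclusions without convexity and without surjectivity. It assumes that $\nabla f$ is a homeomorphism onto a closed subset of $X^*$, and that at a single point $f$ lies locally above its tangent along some subspace of finite codimension. The latter condition proves to be equivalent to a topological one, namely that some sublevel set of some linear perturbation of $f$ is not acyclic, and it passes from $f$ to $g$. It holds automatically on subspaces of $c_0$. Theorem 2 shows that in general it cannot be omitted. In fact every Banach space is a subspace of a space $X$ carrying a $C^1$ function whose gradient is a homeomorphism of $X$ onto $X^*$, and there are also separable nonreflexive spaces with such a function.

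The convex theory was developed further by Borwein and Vanderwerff [5]. For nonconvex $f$, Orihuela and Ruiz Galán [17] and Saint Raymond [20] derive weak compactness of sublevel sets when all linear perturbations of $f$ attain their minima. Their theorems do not cover saddle points, which Theorem 1 allows. Ball [4] showed in finite dimensions that a locally injective gradient and one locally supporting hyperplane force convexity; Corollary 1 of Theorem 1 is a Banach space counterpart. In the other direction, Azagra and Deville [3] found $C^1$ functions with surjective gradient on nonreflexive spaces, but these have bounded support, so their gradients are not injective. We know of no earlier gradient homeomorphism of a nonreflexive space onto its dual.

**2. Basic definitions.** Let $X\ne\{0\}$ be a real Banach space. We write $\langle x,y\rangle$ for the value of $y\in X^*$ at $x$, and $B_r$, $S_r$ for the closed ball and the sphere of radius $r$ about the origin. The set $\{x\mid\varphi(x)<t\}$ is denoted by $[\varphi<t]$, and similarly with $\le$.

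We say that $\nabla f$ is a *closed embedding* if $f:X\to\mathbb R$ is Gâteaux differentiable and $\nabla f$ is a norm-to-norm homeomorphism of $X$ onto a closed subset of $X^*$. Then $f$ is of class $C^1$, and

$$\nabla f(x_j)\text{ converges}\ \Longrightarrow\ x_j\text{ converges}.\tag{2.1}$$

If $Z$ is a closed subspace of finite codimension, then $Z^\perp$ is finite-dimensional and $Z^*=X^*/Z^\perp$. Hence

$$\nabla f(x_j)\text{ is bounded and }\nabla f(x_j)|_Z\text{ converges}\ \Longrightarrow\ (x_j)\text{ has a convergent subsequence}.\tag{2.2}$$

The *Legendre transform* of $f$ is defined on the range of $\nabla f$ by

$$g(\nabla f(x))=\langle x,\nabla f(x)\rangle-f(x).$$

Thus $-g(y)$ is the unique critical value of $f-y$. To *normalize $f$ at $x_0$* is to replace it by $f(x_0+x)-f(x_0)-\langle x,y_0\rangle$, where $y_0=\nabla f(x_0)$. This replaces $g$ by $g(y_0+y)-g(y_0)-\langle x_0,y\rangle$.

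We say that $f$ has *finite index at $x$* if there is a closed subspace $Z$ of finite codimension such that

$$f(x+z)\ge f(x)+\langle z,\nabla f(x)\rangle\quad\text{for all sufficiently small } z\in Z.$$

A differentiable convex function has finite index everywhere, with $Z=X$.

Homology is singular homology with integer coefficients. A set $A\subset X$ is *acyclic* if $H_k(X,A)=0$ for all $k$. Acyclic sets are nonempty and path connected.

Ekeland's principle [9] will be used in the following form. Let $h$ be continuous and bounded below on a closed set $Q$, and let $(x_j)$ be a minimizing sequence. Then there are a minimizing sequence $(x_j')$ and numbers $\varepsilon_j\to0$ such that $\|x_j-x_j'\|\to0$ and

$$h(x)\ge h(x_j')-\varepsilon_j\|x-x_j'\|,\qquad\forall x\in Q.\tag{2.3}$$

Call a $C^1$ function $\varphi$ on $X$ *simple* if it has at most one critical point and satisfies the Palais–Smale condition (every sequence along which $\varphi$ is bounded and $\nabla\varphi\to0$ has a convergent subsequence). If $\nabla f$ is a closed embedding, every $f-y$ is simple. When a simple $\varphi$ has a critical point $x_0$, with value $c=c(\varphi)$, its *critical groups* are

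$$C_k(\varphi)=H_k\big([\varphi\le c],[\varphi\le c]\setminus\{x_0\}\big).$$

By excision they depend only on the behavior of $\varphi$ near $x_0$. If there is no critical point, we put $C_k(\varphi)=0$.

We need the following standard consequences of the deformation lemmas [7, Chapter I, Theorems 3.2 and 4.2]. For simple $\varphi$, the set $[\varphi\le t]$ is acyclic if no critical value exceeds $t$. For $t<c(\varphi)$ one has $H_k(X,[\varphi\le t])\cong C_k(\varphi)$, and inclusions induce isomorphisms between these groups. Taking direct limits gives

$$H_k(X,[\varphi<t])\cong\begin{cases}C_k(\varphi)&\text{if $\varphi$ has a critical point and } t\le c(\varphi),\\0&\text{otherwise.}\end{cases}\tag{2.4}$$

Inclusions again induce isomorphisms in the range $t\le c(\varphi)$.

Our first proposition is a known stability principle, in the spirit of Marino and Prodi [14]; see also [8].

**PROPOSITION 1.** *Let $\varphi$ and $\psi$ be simple, with $|\varphi-\psi|\le\varepsilon$ on $X$. If $C_k(\varphi)\neq0$, then $C_k(\psi)\ne0$ and $|c(\varphi)-c(\psi)|\le\varepsilon$.*

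**Proof.** Put $c=c(\varphi)$. The isomorphism $H_k(X,[\varphi<c-2\varepsilon])\to H_k(X,[\varphi<c])$ factors through $H_k(X,[\psi<c-\varepsilon])$, which is therefore nonzero. By (2.4), $C_k(\psi)\neq0$ and $c(\psi)\ge c-\varepsilon$. Now interchange $\varphi$ and $\psi$.

**3. Differentiability of the Legendre transform.** For convex $f$, the function $g$ is controlled by its expression as a supremum. In this section a nonzero critical group does the same work.

**PROPOSITION 2.** *Let $\nabla f$ be a closed embedding, and suppose that $C_k(f-y)\ne0$ for one $y\in X^*$. Then this holds for every $y\in X^*$. Moreover $\nabla f$ maps $X$ onto $X^*$, and $g$ is Fréchet differentiable with $\nabla g=(\nabla f)^{-1}$.*

**Proof.** Normalize $f$ at an arbitrary point. Given $r>0$, choose $\delta>0$ such that

$$\|\nabla f(x)\|\le\delta\ \Longrightarrow\ \|x\|<r.\tag{3.1}$$

Let $0<\|y\|\le\delta$. Take a $C^1$ function $\theta$ on $\mathbb R$ with $0\le\theta'\le1$, $|\theta|\le2r\|y\|$, and $\theta(t)=t$ for $|t|\le r\|y\|$. Set

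$$\psi(x)=f(x)-\theta(\langle x,y\rangle).\tag{3.2}$$

Then $\nabla\psi(x)=\nabla f(x)-\theta'(\langle x,y\rangle)\,y$. The last term stays in a compact segment, so $\psi$ satisfies the Palais–Smale condition by (2.1). By (3.1), all critical points of $\psi$ and of $f-y$ lie in the interior of $B_r$, where the two functions agree. Thus $\psi$ is simple, and it has the same critical groups and the same critical value, if any, as $f-y$. Proposition 1 now shows that $C_k(f-y)\ne0$ if and only if $C_k(f)\ne0$, and that in this case

$$|g(y)|\le2r\|y\|.\tag{3.3}$$

Return to the original $f$, and let $\Omega=\{y\mid C_k(f-y)\ne0\}$. We have shown that the characteristic function of $\Omega$ is constant near each point of the range of $\nabla f$. It vanishes on the complement of that range, which is open. Since $X^*$ is connected, $\Omega=X^*$, and in particular $\nabla f$ is onto. As $r$ was arbitrary, (3.3) says that the normalized $g$ has Fréchet derivative $0$ at the origin. Hence $\nabla g(\nabla f(x_0))=x_0$ for every $x_0$.

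Homology classes have compact supports. We use this next to bound $g$ from below on a subspace of finite codimension.

**PROPOSITION 3.** *Let $\nabla f$ be a closed embedding with $f(0)=0$, $\nabla f(0)=0$ and $C_k(f)\ne0$. For every sufficiently small $s>0$ there are a finite set $F\subset X$ and a number $\kappa>0$ such that*

$$g(y)>\kappa\quad\text{whenever } y\in F^\perp\text{ and }\|y\|=s.$$

**Proof.** Let $\delta$ satisfy (3.1) for $r=1$, and let $0<s\le\delta$. Choose $0<\rho\le1/3$ with $\|\nabla f\|\le s/8$ on $B_{3\rho}$.

By (2.4) there is a relative cycle $z$ whose class in $H_k(X,[f<-4s])$ is nonzero. Since $[f\le0]$ is acyclic, we may take its compact support $T$ to lie in $[f\le0]$. A partition of unity gives a continuous $W:X\to X$ with $\langle W(x),\nabla f(x)\rangle<0$ for $\|x\|\ge\rho/2$. Replace $z$ by its image under $x\mapsto x+\lambda W(x)$, with $\lambda>0$ small. The class of $z$ is unchanged, and $f$ is negative at all points of the new support that have norm at least $\rho$. Denoting this support again by $T$, we can choose $0<\kappa\le s\rho/8$ so that

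$$f(x)\le-2\kappa\quad\text{for } x\in T,\ \|x\|\ge\rho.\tag{3.4}$$

Let $F$ be a finite set such that each point of $T$ is at distance less than $\kappa/s$ from $F$.

Fix $y\in F^\perp$ with $\|y\|=s$, and define $\psi$ by (3.2) with $r=1$. Then $|\psi-f|\le2s$ on $X$. Since $|\theta(t)|\le|t|$, we also have $\psi<f+\kappa$ on $T$. Choose a unit vector $e$ with $\langle e,y\rangle\ge s/2$, and put

$$h_\lambda(x)=x+\lambda\min\{\rho,(2\rho-\|x\|)_+\}\,e,\qquad0\le\lambda\le1.$$

This homotopy moves only points of $B_{2\rho}$, and it keeps them in $B_{3\rho}$. In particular it fixes $[f<-4s]$. On $B_{3\rho}$ we have $\psi=f-y$, so the derivative of $\psi$ in the direction $e$ is at most $-3s/8$ there.

Let $x\in T$. If $\|x\|\ge\rho$, then $\psi(h_1(x))\le\psi(x)<-\kappa$ by (3.4). If $\|x\|\le\rho$, then

$$\psi(h_1(x))\le\psi(x)-\tfrac38s\rho<\tfrac18s\rho+\kappa-\tfrac38s\rho\le-\kappa.$$

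Hence $z$ represents zero in $H_k(X,[\psi<-\kappa])$. But it does not represent zero in $H_k(X,[\psi<-2s])$, by (2.4) for $f$ and the inclusions

$$[f<-4s]\subset[\psi<-2s]\subset[f<0].$$

So the inclusion $[\psi<-2s]\subset[\psi<-\kappa]$ does not induce an isomorphism. By (2.4), $-\kappa>c(\psi)=-g(y)$.

**4. Finite index and reflexivity.** The estimate just obtained for $g$ forces reflexivity. As in [2], the last step of the argument rests on the Brøndsted–Rockafellar lemma [6]. It states that if $p$ is a continuous convex function on a Banach space, and $p(\zeta)\ge p(0)+\langle\zeta,\xi\rangle-\varepsilon$ for all $\zeta$, then for each $\lambda>0$ the functional $\xi$ lies within $\varepsilon/\lambda$ of $\partial p(\zeta)$ for some $\zeta$ with $\|\zeta\|\le\lambda$.

**PROPOSITION 4.** *Let $\nabla f$ be a closed embedding which is bounded on $B_s$. Suppose that $\inf_{Z\cap S_s}f>f(0)$ for some closed subspace $Z$ of finite codimension. Then $f$ has finite index at some point of $B_s$, and $X$ is reflexive.*

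**Proof.** We may assume $Z\neq\{0\}$. Put $Q=Z\cap B_s$, and choose $\lambda>0$ with $f\ge f(0)+2\lambda s$ on $Z\cap S_s$.

Let $\zeta\in Z^*$, $\|\zeta\|\le\lambda$. Since $f-\zeta\ge f(0)+\lambda s$ on $Z\cap S_s$, minimizing sequences for $f-\zeta$ on $Q$ eventually avoid $S_s$. The points in (2.3) therefore satisfy $\nabla f(x_j')|_Z\to\zeta$. By (2.2), every minimizing sequence has a convergent subsequence. Thus the set $K_\zeta$ of minimizers is nonempty, compact and disjoint from $S_s$. Fix $z_0\in K_0$. Then $\nabla f(z_0)|_Z=0$, and $f$ has finite index at $z_0$.

Consider on $Z^*$ the continuous convex function

$$p(\zeta)=\sup\{\langle z,\zeta\rangle-f(z)\mid z\in Q\}.$$

We claim that its subdifferentials, which a priori lie in $Z^{**}$, satisfy

$$\partial p(\zeta)\subset Z\quad\text{for }\|\zeta\|\le\lambda.\tag{4.1}$$

Let $\xi\in\partial p(\zeta)$ and $\eta\in Z^*$. Choose $z_j\in Q$ realizing the supremum $p(\zeta+\eta/j)$ to within $j^{-2}$. Then $(z_j)$ is a minimizing sequence for $f-\zeta$, and

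$$\langle\eta,\xi\rangle\le j\,[p(\zeta+\eta/j)-p(\zeta)]\le\langle z_j,\eta\rangle+1/j.$$

Hence $\langle\eta,\xi\rangle\le\max_{K_\zeta}\eta$ for every $\eta$. The closed convex hull of $K_\zeta$ in $Z$ is norm compact, hence weak* closed in $Z^{**}$, and so it contains $\xi$. This proves (4.1).

Let $\omega(t)=\sup\{f(z_0+z)-f(z_0)\mid z\in Z\cap B_t\}$, so that $\omega(t)=o(t)$. For small $t>0$,

$$p(\zeta)\ge p(0)+\langle z_0,\zeta\rangle+t\|\zeta\|-\omega(t),\qquad\forall\zeta\in Z^*.$$

Given $\xi\in Z^{**}$ with $\|\xi\|\le1$, apply the Brøndsted–Rockafellar lemma to $z_0+t\xi$. In view of (4.1), it gives $t\operatorname{dist}(\xi,Z)\le\omega(t)/\lambda$. Letting $t\downarrow0$, we get $\xi\in Z$. Thus $Z$, and with it $X$, is reflexive.

It remains to produce a nonzero critical group. This is classical under a local linking hypothesis, which prescribes the sign of $f$ on two complementary subspaces (see [18]). Finite index is only half of that hypothesis. We make up for the other half by using all the functions $f-y$ together.

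**PROPOSITION 5.** *Let $\nabla f$ be a closed embedding, and let $f$ have finite index at some point. Then one of the sets $[f-y<t]$, $y\in X^*$, $t\in\mathbb R$, is not acyclic.*

**Proof.** Let $\mathcal A$ be the class of continuous functions $\varphi$ for which all the sets $[\varphi-y<t]$ are acyclic. We first show that

$$\varphi\in\mathcal A,\ y_1\in X^*\ \Longrightarrow\ \varphi+|y_1|\in\mathcal A,\tag{4.2}$$

where $|y_1|$ is the function $x\mapsto|\langle x,y_1\rangle|$. The method is the bisection familiar from the Jordan–Brouwer theorem. Fix $y$ and $t$. For real $\alpha$ and for a compact interval $I=[\alpha,\beta]$, define the open sets

$$A_\alpha=[\varphi-y+\alpha y_1<t],\qquad A_I=A_\alpha\cap A_\beta=\bigcap_{\gamma\in I}A_\gamma.$$

We must prove that $A_{[-1,1]}$ is acyclic. If the midpoint $\gamma$ divides $I$ into $I'$ and $I''$, then $A_{I'}\cap A_{I''}=A_I$ and $A_{I'}\cup A_{I''}=A_\gamma$. Since $A_\gamma$ is acyclic, the Mayer–Vietoris map

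$$H_k(X,A_I)\to H_k(X,A_{I'})\oplus H_k(X,A_{I''})$$

is injective. A nonzero class in $H_k(X,A_{[-1,1]})$ would therefore remain nonzero for a nested sequence of intervals $I_j$ shrinking to a point $\gamma$. But a cycle representing it is the sum of a boundary and a chain in $A_\gamma$. This chain has compact support, so it lies in $A_{I_j}$ for large $j$. The contradiction proves (4.2).

Now normalize $f$ at a point of finite index, so that $f\ge0$ near $0$ in $Z$. Write $Z$ as the intersection of the kernels of independent functionals $y_1,\dots,y_n$, and choose biorthogonal vectors $e_1,\dots,e_n$. Compare $f(x)$ with the value of $f$ at $x-\sum\langle x,y_i\rangle e_i\in Z$. Since $\nabla f$ is continuous and vanishes at $0$, we find $s>0$ such that $\nabla f$ is bounded on $B_{2s}$ and

$$h_0:=f+|y_1|+\dots+|y_n|\ge0\quad\text{on }B_{2s}.$$

Suppose $x_j\in S_s$ and $h_0(x_j)\to0$. Applying (2.3) on $B_{2s}$, in directions belonging to $Z$, we get $\nabla f(x_j')|_Z\to0$. So $(x_j)$ has a convergent subsequence by (2.2).

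In particular the set $K=\{x\in S_s\mid h_0(x)=0\}$ is compact, and there are functionals $y_{n+1},\dots,y_m$ with no common zero in $K$. Put $h=f+|y_1|+\dots+|y_m|$. Then $\kappa=\inf_{S_s}h$ is positive, since otherwise the preceding paragraph would yield such a common zero.

If $f\in\mathcal A$, then $h\in\mathcal A$ by (4.2). The set $[h<\kappa]$ is then connected. It contains $0$ and misses $S_s$, so it lies in $B_s$, where $h\ge0$. Thus $[h<0]$ is empty, which is impossible for $h\in\mathcal A$. Hence $f\notin\mathcal A$.

**THEOREM 1.** *Let $X$ be a Banach space, and let $f$ be a Gâteaux differentiable real function on $X$ such that $\nabla f$ is a norm-to-norm homeomorphism of $X$ onto a closed subset of $X^*$. The following conditions are equivalent:*

(a) *$f$ has finite index at some point;*

(b) *for some $y\in X^*$ and $t\in\mathbb R$, the set $[f-y<t]$ is not acyclic;*

(c) *there is a $k$ such that $C_k(f-y)\ne0$ for every $y\in X^*$;*

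(d) *$f$ has finite index at the points of a dense subset of $X$.*

*When they hold, $X$ is reflexive and $\nabla f$ maps $X$ onto $X^*$. The Legendre transform $g$ is then of class $C^1$, with $\nabla g=(\nabla f)^{-1}$. It also satisfies* (a)–(d), *and its Legendre transform is $f$.*

**Proof.** Clearly (d) implies (a). By Proposition 5, (a) implies (b). By (2.4) and Proposition 2, (b) implies (c).

Assume (c). By Proposition 2, $\nabla f$ is onto and $\nabla g=(\nabla f)^{-1}$. Since $X$ is closed in $X^{**}$, the gradient $\nabla g$ is itself a closed embedding. Normalize $f$ at any point. For all small $s$, Proposition 3 shows that the normalized $g$ satisfies the hypotheses of Proposition 4 on $X^*$, with $Z=F^\perp$. Hence $X^*$ is reflexive, and so is $X$. As the point and $s$ are arbitrary, $g$ satisfies (d), and therefore (a), (b) and (c).

The Legendre transform of $g$ is $f$, because $\nabla g=(\nabla f)^{-1}$. The preceding paragraph, applied to $g$, now shows that $f$ satisfies (d).

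Every differentiable convex function satisfies (a). So does $f(u,v,z)=\langle\sigma(u),v\rangle+f_0(z)$ on $\mathbb R^n\times\mathbb R^n\times Z$, where $\sigma$ is any diffeomorphism of $\mathbb R^n$ and $f_0$ is convex with $\nabla f_0$ a homeomorphism onto $Z^*$. Here $\nabla f$ is a homeomorphism although no $f-y$ has a local minimum. When a local minimum does occur, convexity becomes a conclusion.

**COROLLARY 1.** *Let $\nabla f$ be a closed embedding. If for one $y\in X^*$ the function $f-y$ is bounded below or has a local minimum, then $f$ is convex, $X$ is reflexive and $\nabla f$ is onto.*

**Proof.** If $f-y$ is bounded below, it has an empty sublevel set, so $C_0(f-y)\neq0$ by (2.4). A local minimum must be strict, since the critical point is unique, and again $C_0(f-y)\ne0$. By Proposition 2 this holds for all $y$, so Theorem 1 applies. Moreover $H_0(X,[f-y<-g(y)])\ne0$, which means that $f\ge y-g(y)$ on $X$. Equality holds at $x$ when $y=\nabla f(x)$. Thus $f$ is a supremum of affine functions.

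In some spaces no hypothesis beyond that on $\nabla f$ is needed.

**COROLLARY 2.** *Let $X$ be a closed subspace of $c_0$, and let $\nabla f$ be a closed embedding. Then* (a) *holds, and consequently $X$ is finite-dimensional.*

**Proof.** Put $q_n(x)=\sup_{i>n}|x(i)|$, and let $X_n$ consist of the $x\in X$ whose first $n$ coordinates vanish. Let $\nabla f$ be bounded on $B_s$, and fix numbers $s=s_0>s_1>\dots>s/2$. All infima below are over $B_s$.

Starting from $h_0=f$, choose successively $u_i\in B_s$ and increasing integers $n_i$ with

$$h_{i-1}(u_i)<\inf h_{i-1}+2^{-i}(s_{i-1}-s_i),\qquad q_{n_i}(u_i)\le s/2,$$

and set $h_i=h_{i-1}+2^{-i}(q_{n_i}-s_i)_+$. The functions $h_i$ increase uniformly on $B_s$ to a limit $h$, and $h(u_i)=h_{i-1}(u_i)$.

Let $(x'_j)$ be a minimizing sequence for $h$ on $B_s$ satisfying (2.3). For fixed $i$ and large $j$ we have $h(x_j')<\inf h_{i-1}+2^{-i}(s_{i-1}-s_i)$, and hence $q_{n_i}(x_j')<s_{i-1}$. Adding a small element of $X_{n_i}$ to $x_j'$ therefore keeps it in $B_s$ and does not change $h_{i-1}-f$. Since $h-h_{i-1}$ has Lipschitz constant at most $2^{1-i}$, (2.3) gives

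$$\limsup_j\ \operatorname{dist}(\nabla f(x_j'),X_{n_i}^\perp)=\limsup_j\ \|\nabla f(x_j')|_{X_{n_i}}\|\le2^{1-i}.$$

Each $X_{n_i}^\perp$ is finite-dimensional, so the bounded sequence $\nabla f(x_j')$ is totally bounded. By (2.1), $h$ attains its minimum over $B_s$ at some point $x$.

Choose $n$ with $q_n(x)<s/2$. Adding a small element of $X_n$ to $x$ keeps it in $B_s$ and does not change $h-f$. So $x$ is a local minimum of $f$ on $x+X_n$, and (a) holds. By Theorem 1, $X$ is a reflexive subspace of $c_0$, and hence is finite-dimensional.

**5. Gradient homeomorphisms of nonreflexive spaces.** We now show that the conclusions of Theorem 1 can fail when (a)–(d) do, even if $\nabla f$ is onto. On $E\times E^*$, the gradient of the pairing $\langle u,\xi\rangle$ is a closed embedding which misses only the directions $E^{**}/E$. We shall fill in these directions with a map between Hilbert spaces whose derivative is everywhere invertible, although its fibers are copies of a prescribed Hilbert space.

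The first step is a version of Nash's twisting construction [15], with Schoenberg's Gaussian embedding [21] in place of the circle.

**PROPOSITION 6.** *Let $M$ and $G$ be Hilbert spaces, let $A:M\to L(M,G)$ be norm continuous, and let $\varepsilon>0$. There are a Hilbert space $G'$, a $C^1$ map $\phi:M\to G'$, and linear isometries $\tau(x)$ of $G$ into $G'$, norm continuous in $x$, such that*

$$\|\phi(x)\|\le\varepsilon,\qquad\|\phi'(x)-\tau(x)A(x)\|\le\varepsilon,\qquad\forall x\in M.$$

*If $M$ and $G$ are separable, so is $G'$.*

**Proof.** Map $G$ into the Hilbert sum $P$ of its tensor powers by

$$w(a)=e^{-\|a\|^2/2}\big(a^{\otimes n}/\sqrt{n!}\,\big)_{n\ge0}.$$

This map is smooth, and $\langle w(a),w(b)\rangle=e^{-\|a-b\|^2/2}$. Hence $\|w(a)\|=1$. Differentiating once in $a$ and once in $b$, and setting $b=a$, shows that $w'(a)$ is an isometry.

Next we build a partition of unity by the standard refinement procedure (cf. [19]). Cover $M$ by a well-ordered family of open sets $U_\gamma$, on each of which $\|A(x)-A_\gamma\|\le\varepsilon/2$ for a fixed operator $A_\gamma$. For $n\ge1$, let $F_{n\gamma}$ be the set of $x$ such that $U_\gamma$ is the first member containing $x$, and $U_\gamma$ contains the open ball of radius $3\cdot2^{-n}$ about $x$. These sets cover $M$, and for fixed $n$ they are at mutual distance at least $3\cdot2^{-n}$. Discard the empty ones. If $M$ is separable, countably many remain.

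A bounded 1-Lipschitz function on a Hilbert space is a uniform limit of 1-Lipschitz $C^1$ functions [13]. Apply this to $\min\{1,\operatorname{dist}(\cdot,F_{n\gamma})\}$ and compose with a cutoff. We obtain $C^1$ functions $\beta_{n\gamma}:M\to[0,\pi/2]$ which equal $\pi/2$ near $F_{n\gamma}$, vanish at distance $\ge2^{-n}$ from it, and have Lipschitz constants bounded in terms of $n$ alone. Put

$$\beta_n=\sum_\gamma\beta_{n\gamma},\qquad\chi_{n\gamma}=\sin\beta_{n\gamma}\prod_{j<n}\cos\beta_j.$$

For fixed $n$ the supports are at least $2^{-n}$ apart, and near each point some $\cos\beta_j$ vanishes identically. Thus the $\chi_{n\gamma}$ form a locally finite family of $C^1$ functions, and $\sum\chi_{n\gamma}^2=1$ by telescoping. Also $\chi_{n\gamma}$ vanishes outside $U_\gamma$, and $\|\nabla\chi_{n\gamma}\|\le L_n$ for some constants $L_n\ge1$.

Let $\varepsilon_n=2^{-n-1}\varepsilon/L_n$. Let $G'$ be the Hilbert sum of copies of $P$ indexed by the pairs $(n,\gamma)$, and define

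$$\phi(x)=\big(\varepsilon_n\chi_{n\gamma}(x)\,w(A_\gamma x/\varepsilon_n)\big)_{n,\gamma},\qquad\tau(x)=\big(\chi_{n\gamma}(x)\,w'(A_\gamma x/\varepsilon_n)\big)_{n,\gamma}.$$

Then $\phi$ is $C^1$ with $\|\phi\|\le\varepsilon$, and $\tau$ is a norm continuous family of isometries. The vector $\phi'(x)h-\tau(x)A(x)h$ equals

$$\big(\chi_{n\gamma}(x)\,w'(A_\gamma x/\varepsilon_n)(A_\gamma-A(x))h\big)_{n,\gamma}+\big(\varepsilon_n\langle h,\nabla\chi_{n\gamma}(x)\rangle\,w(A_\gamma x/\varepsilon_n)\big)_{n,\gamma}.$$

The first term has norm at most $\varepsilon\|h\|/2$. The second has at most one nonzero entry for each $n$, so its norm is at most $\sum_n\varepsilon_nL_n\|h\|=\varepsilon\|h\|/2$.

We now iterate the twist. That the inverse function theorem can fail at a point for continuously Gâteaux differentiable maps is known [1, Proposition D.33], [10]. Moving coordinates along frames that depend on the point is also a feature of the construction in [16], where the goal is a bi-Lipschitz map.

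**PROPOSITION 7.** *For every Hilbert space $G_0$ there are a Hilbert space $V$, separable if $G_0$ is, and a map $\Theta$ from $M=G_0\oplus V$ to $V$ with the following properties. Here $a_0$ denotes the component of $a\in M$ in $G_0$.*

(a) *The map $a\mapsto(a_0,\Theta(a))$ is a homeomorphism of $M$ onto itself.*

(b) *For each $v\in V$, the function $\langle\Theta(\cdot),v\rangle$ is $C^1$ with gradient $D(a)^*v$, where $D(a)$ is an isomorphism of $M$ onto $V$ with $\|D(a)\|\le4$ and $\|D(a)^{-1}\|\le3/2$.*

(c) *The maps $(a,v)\mapsto D(a)^*v$ and $(a,m)\mapsto(D(a)^*)^{-1}m$ are continuous.*

**Proof.** We define inductively Hilbert spaces $G_k$ and, on $M_{k-1}=G_0\oplus\dots\oplus G_{k-1}$, maps $\phi_k$ into $G_k$ and families of isometries $\tau_k:G_0\to G_k$. Let $\tau_0$ be the identity of $G_0$. For $k\ge1$, apply Proposition 6 on $M_{k-1}$ with $\varepsilon=4^{-k}$ and

$$A(a)h=2\,\tau_{k-1}(a)^*h_{k-1}\in G_0.$$

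Let $V$ be the Hilbert sum of the $G_k$, $k\ge1$, and define

$$\Theta(a)=\big(a_k-\phi_k(a_0,\dots,a_{k-1})\big)_{k\ge1}.$$

Since $\|\phi_k\|\le4^{-k}$, the map $\Theta$ is continuous. Given $a_0$ and $b\in V$, the equation $\Theta(a)=b$ has the unique solution defined recursively by $a_k=b_k+\phi_k(a_0,\dots,a_{k-1})$. Each $a_k-b_k$ is continuous in $(a_0,b)$ and has norm at most $4^{-k}$. So $a$ belongs to $M$ and depends continuously on $(a_0,b)$. This proves (a).

Fix $a$, and write $\tau_k$ for $\tau_k(a)$. For $h\in M$ and $k\ge1$ put

$$(D(a)h)_k=h_k-\phi_k'(a_0,\dots,a_{k-1})(h_0,\dots,h_{k-1}),\qquad(D_0h)_k=h_k-2\tau_k\tau_{k-1}^*h_{k-1}.$$

Then $\|D(a)-D_0\|\le\sum4^{-k}=1/3$. Decompose $h_k=\tau_kt_k+n_k$, where $t_k\in G_0$ and $n_k\perp\tau_kG_0$. Note that $n_0=0$. We have

$$(D_0h)_k=\tau_k(t_k-2t_{k-1})+n_k,\qquad k\ge1.$$

In these coordinates $D_0$ is the orthogonal sum of the identity on the components $(n_k)_{k\geq 1}$ and the operator $(t_k)_{k\ge0}\mapsto(t_{k+1}-2t_k)_{k\ge0}$ on $\ell_2(G_0)$. The latter is a contraction minus twice the identity. Therefore $D_0$ is invertible, with $\|D_0\|\le3$ and $\|D_0^{-1}\|\le1$. It follows that $D(a)$ is invertible, with the bounds in (b).

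If $v$ has finitely many nonzero components, $\langle\Theta(\cdot),v\rangle$ is $C^1$ with gradient $D(\cdot)^*v$. For general $v$, truncate. The functions converge pointwise and their gradients converge uniformly, because $\|D\|\le4$. This completes (b).

The continuity of $a\mapsto D(a)^*v$ for each $v$, with the bound on $D$, gives the first half of (c). The second half follows from it and the inequality

$$\|(D(a)^*)^{-1}m-v\|\le\tfrac32\|m-D(a)^*v\|.$$

**THEOREM 2.** *Let $E$ be a Banach space such that $E^{**}=E\oplus N$, where $N$ is a closed subspace isomorphic to a Hilbert space or to a space $L_1(\mu)$. There are a Hilbert space $H$, separable if $N$ is, and a $C^1$ function $f$ on*

$$X=E\times E^*\times H$$

*whose gradient is a norm-to-norm homeomorphism of $X$ onto $X^*$. If $N\ne\{0\}$, then $X$ is not reflexive, and the Legendre transform of $f$ is not Lipschitz on any ball.*

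**Proof.** There is a $C^1$ homeomorphism $\Psi$ of a Hilbert space $G_0$ onto $N$. In the first case take a linear one. In the second take the Mazur map $a\mapsto a|a|$ from $L_2(\mu)$ onto $L_1(\mu)$. Its derivative is $h\mapsto2|a|h$, and its inverse is continuous because $|\alpha-\beta|^2\le2\big|\alpha|\alpha|-\beta|\beta|\big|$ for real $\alpha,\beta$.

Take $V$, $M$, $\Theta$ from Proposition 7, and let $H=M\times V$. For $(u,\xi,a,v)\in E\times E^*\times M\times V$, define

$$f(u,\xi,a,v)=\langle\xi,u+\Psi(a_0)\rangle+\langle\Theta(a),v\rangle.\tag{5.1}$$

Let $\Lambda(a_0,\xi)\in G_0\subset M$ represent the functional $h\mapsto\langle\xi,\Psi'(a_0)h\rangle$. It depends continuously on $(a_0,\xi)$. In $X^*=E^*\times E^{**}\times M\times V$, the partial gradients of $f$ are

$$y_1=\xi,\qquad y_2=u+\Psi(a_0),\qquad y_3=\Lambda(a_0,\xi)+D(a)^*v,\qquad y_4=\Theta(a).\tag{5.2}$$

They are continuous, so $f$ is $C^1$.

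For any $y\in X^*$, the system (5.2) can be solved one equation at a time. The first gives $\xi$. The second gives $u$ and $a_0$, since $E^{**}=E\oplus N$. The fourth then gives $a$, by Proposition 7(a). The third finally gives $v$, by Proposition 7(b) and (c). At each step the solution is unique and continuous in $y$. Hence $\nabla f$ is a homeomorphism onto $X^*$.

Suppose $N\ne\{0\}$, so that $E$ and $X$ are not reflexive. By (5.1) and (5.2),

$$g(y)=\langle u,y_1\rangle+\langle a,y_3\rangle,$$

where $u$ and $a$ depend only on $(y_2,y_4)$. If $g$ were Lipschitz on a ball, then taking differences in $y_3$ would show that $a$ is a Lipschitz function of $(y_2,y_4)$ on some ball. Fix $y_4$ and let $y_2$ run along a short segment parallel to $N$. We obtain a Lipschitz curve $a(t)$ in $M$ along which $\Theta$ is constant and $a_0$ is not. Such a curve is differentiable almost everywhere and is the integral of its derivative. But Proposition 7(b) gives $D(a(t))a'(t)=0$, and so $a'(t)=0$, wherever the derivative exists. This is a contradiction.

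**COROLLARY 1.** *Every Banach space is linearly isometric to a subspace of a Banach space $X$ which carries a $C^1$ function whose gradient is a homeomorphism of $X$ onto $X^*$.*

**Proof.** The given space embeds isometrically in some $\ell_\infty(\Gamma)$. Take $E=\ell_1(\Gamma)$. Then $E^*=\ell_\infty(\Gamma)$ and $E^{**}=E\oplus c_0(\Gamma)^\perp$. The last summand is the space of Radon measures on $\beta\Gamma\setminus\Gamma$. It is an abstract $L$-space, and so it is isometric to some $L_1(\mu)$ by Kakutani's theorem [12].

**COROLLARY 2.** *If $J$ is the space of James [11], the separable nonreflexive space $J\times J^*\times\ell_2$ carries a $C^1$ function whose gradient is a homeomorphism onto the dual space.*

**Proof.** Here $\dim N=1$. The space $H$ is separable, and it is infinite-dimensional because $M=\mathbb R\oplus V$ is isomorphic to $V$.

**REMARK.** By Theorem 1, when $N\ne\{0\}$ neither the function (5.1) nor its negative has finite index at any point. No quadratic function could serve instead. Indeed, if $T:X\to X^*$ is a symmetric isomorphism, then $T^*$ is injective on $X^{**}$ and already maps $X$ onto $X^*$, so $X$ is reflexive. On the other hand, conditions (a)–(d) of Theorem 1 are not necessary for reflexivity, as the function $\langle u,v\rangle$ on $\ell_2\times\ell_2$ shows. We do not know a characterization of the Banach spaces that admit a gradient homeomorphism onto their duals.
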